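\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\qr}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}

\title{Fixed-Sample Tail Bounds for Adapted Sums\\ are Time-Uniform at the Brownian Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime-valid inequalities are usually obtained by reopening the proof of a
fixed-sample inequality and finding a supermartingale in it. We show that the
fixed-sample statement alone is enough. Take any null hypothesis that places the
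same constraints on each observation given the past. Suppose that under this null
a running sum exceeds $b_n$ at time $n$ with probability at most $\alpha_n$, where
$\alpha_n$ is non-increasing. Then it ever does so with probability at most
$8\sum_n \alpha_n\ln(e/\alpha_n)/n$. We assume no independence, no moments and no
regularity of the thresholds. For small levels the constant improves to $1+o(1)$,
which is its value for Brownian motion. So, to first order, no such null is more
expensive to monitor than the Gaussian one. For i.i.d.\ data and a constant level,
the bound is certified by a martingale with a logarithmic floor, a one-sided and
distribution-free counterpart of the improper mixture of Koolen, P\'erez-Ortiz and
Lardy. For general nulls we show that such a martingale need not exist.
\end{abstract}

\section{Introduction}

We study the cost of making a tail bound hold at all times at once. Our starting
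point is the extension of the inequality of \citet{ville} by \citet{kpl}, in which
a supermartingale may sink along a floor $-f$ while it chases a threshold $g$. For
a process that starts on its floor, their result is the following.

\begin{theorem}[\citealp{kpl}]\label{thm:kpl}
Let $f$ and $g$ be non-decreasing with $-f(0)<g(0)$. Let $(M_n)_{n\ge0}$ be a
supermartingale with $M_0=-f(0)$ and $M_n\ge -f(n)$ for all $n$. Then
\[
 \pr\{\exists n: M_n\ge g(n)\}
 ~\le~ 1-\prod_{n\ge1}\Big(1-\frac{f(n)-f(n-1)}{g(n)+f(n)}\Big),
\]
with equality for a suitable martingale.
\end{theorem}

We think of the fraction as the price of looking at the data at time $n$.

\paragraph{Time-Uniform Bounds}
The usual routes to time-uniformity depend on how the fixed-sample bound was
proved. Chernoff bounds come from exponential supermartingales \citep{howard20},
which can be mixed or stitched into bounds of iterated-logarithm type
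\citep{darling,robbins,bal14,howard21,kaufmann,bal26}. The closest result to ours
is by \citet{garivier}: monitoring a one-sided Chernoff bound of level $\alpha$ up
to time $N$ costs at most $e\alpha\lceil\ln(1/\alpha)\ln N\rceil$. Stitching also
applies to other bounds that come with a maximal inequality, such as those of
Bentkus \citep{kuchibhotla} or those for reverse submartingales \citep{manole}.
Existing black-box reductions change the statistic. \citet{duchi} update it only
when the sample size doubles, and \citet{koning} replace a test by its conditional
rejection probability, up to a fixed horizon.

\paragraph{Our Question}
We keep the statistic and ask what follows from the fixed-sample \emph{statement}.
A \emph{null} is any family $\mathcal E$ of measurable functions from the outcome
space to $[0,\infty]$. A \emph{null process} is an adapted sequence of outcomes
$(O_n)_{n\ge1}$, on any filtered probability space, such that
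\begin{equation}\label{eq:null}
 \ex[\psi(O_n)\mid\F_{n-1}]\le1\qquad\text{for all $\psi\in\mathcal E$ and $n\ge1$.}
\end{equation}
Examples are conditionally sub-Gaussian outcomes, martingale differences with
bounded range or bounded conditional variance, conditionally symmetric outcomes,
and i.i.d.\ outcomes with a given law. Fix a real measurable function $x$, call
$X_n=x(O_n)$ the \emph{score}, and let $S_n=S_0+X_1+\dots+X_n$. Here $S_0$ is
$\F_0$-measurable with a prescribed law; outside the appendix one may take $S_0=0$.
Suppose we are told that thresholds $b_n\in(-\infty,\infty]$ satisfy
\begin{equation}\label{eq:fixed}
 \pr\{S_n>b_n\}\le\alpha_n\qquad\text{for every null process and every $n\ge1$.}
\end{equation}
This may come from an exact calculation, a normal approximation or a numerical
optimisation. How large can $\pr\{\exists n:S_n>b_n\}$ be?

\paragraph{Two Clues}
Both come from Theorem~\ref{thm:kpl}. First, let the scores be non-negative with
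conditional mean at most one. Markov's inequality gives $b_n=n/\alpha_n$, and
Theorem~\ref{thm:kpl} applied to $S_n-n$ gives the price $\alpha_n/n$. Second, let
the scores be standard Gaussian. \citet{kpl} use an improper mixture to build the
martingale
\begin{equation}\label{eq:improper}
 \sqrt{2\pi}\,I\Big(\frac{S_n}{\sqrt{n+1}}\Big)-\ln(1+n),
 \qquad I(z)=\int_0^z e^{u^2/2}\operatorname{erf}(u/\sqrt2)\,du .
\end{equation}
If $p$ is the two-sided Gaussian p-value of $z$, then
$\sqrt{2\pi}I(z)\sim1/(p\ln(1/p))$ as $p\to0$. So here the price is asymptotically
$\alpha_n\ln(1/\alpha_n)/n$. Once it is written in terms of the fixed-sample level,
neither price refers to the distribution. This suggests a universal bound.

\paragraph{Our Contributions}
We prove that the Gaussian price bounds the price of every null, up to a factor $8$
at all levels and up to a factor $1+o(1)$ at small levels. A general null need not
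have any exponential supermartingale, so we argue by cutting and pasting sample
paths. We then ask whether the logarithmic floor in~\eqref{eq:improper} is
universal as well. It is for i.i.d.\ data, also for one-sided thresholds, where the
improper mixture is unbounded below. It is not for general nulls. Finally, we
obtain one formula that makes any fixed-sample p-value for a sum anytime-valid.

\section{Main Result}

Throughout, $L_n=\ln(e/\alpha_n)$, terms with $\alpha_n=0$ are read as zero, and
$\bar\Phi$ is the standard Gaussian tail function. The letter $C$ and the notation
$O(\cdot)$ stand for absolute constants. In particular they do not depend on the null.

\begin{theorem}\label{thm:main}
Fix any null, levels $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, and thresholds
satisfying~\eqref{eq:fixed}.
\begin{enumerate}[(a)]
\item Every null process satisfies
\[
 \pr\{\exists n\ge1:S_n>b_n\}~\le~8\sum_{n\ge1}\frac{\alpha_nL_n}{n}.
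\]
\item For every $m\ge1$, every null process satisfies
\[
 \pr\{\exists n\ge m:S_n>b_n\}
 ~\le~C\alpha_mL_m^{4/5}+\sum_{n\ge m}\frac{\alpha_n\big(L_n+CL_n^{4/5}\big)}{n}.
\]
\item Neither the series nor its leading constant in (b) can be improved. Let the
scores be i.i.d.\ standard Gaussian, $S_0=0$ and $b_n=\sqrt n\,\bar\Phi^{-1}(\alpha_n)$.
If $\sum_n\alpha_nL_n/n=\infty$, then the thresholds are crossed almost surely. If
$\alpha_n=\alpha$ for all $n$ and $r>1$ is fixed, then
\[
 \lim_{m\to\infty}\pr\{\exists n\in[m,rm]:S_n>b_n\}\sim\alpha\ln(1/\alpha)\ln r
 \qquad\text{as $\alpha\to0$.}
\]
\end{enumerate}
\end{theorem}

A finite horizon is covered by setting $b_n=\infty$ and $\alpha_n=0$ beyond it.
Part~(c) is classical, and we recall it in Section~\ref{sec:tight}. We prove (a) in
Section~\ref{sec:delete} and (b) in Section~\ref{sec:swap}.

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(c)) by the Gaussian Walk}\label{sec:tight}

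Let $\varphi$ be the standard Gaussian density. If $\alpha=\bar\Phi(z)$, then
$\alpha\ln(1/\alpha)\sim\frac12z\varphi(z)$ as $z\to\infty$. The first claim is
therefore the Kolmogorov--Erd\H{o}s test \citep{feller}: for $z_n\uparrow\infty$,
the event $S_n>z_n\sqrt n$ almost surely occurs infinitely often if
$\sum_nz_n\varphi(z_n)/n=\infty$. For $z_n$ bounded above it follows by comparison.

By Donsker's theorem, the limit in the second claim is the probability that a
stationary Gaussian process with covariance $e^{-|s|/2}$ exceeds $z$ on $[0,\ln r]$.
By \citet{pickands}, this is asymptotic to $\frac12z\varphi(z)\ln r$. \qed

\subsection{Proof of the Explicit Bound (Theorem~\ref{thm:main}(a)) by Deleting a Block}\label{sec:delete}

We may assume that $S_0$ and the scores are bounded above. Indeed, capping each
term of $S_n$ at a constant preserves~\eqref{eq:fixed}, and the crossing events
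increase to the original one as the cap grows. For $\beta\in(0,1)$ and $N\ge1$ let
\[
 y_N(\beta)=\inf\big\{y:\pr\{S_N>y\}\le\beta\text{ for every null process}\big\}.
\]
This number is finite, and $\pr\{S_N>y_N(\beta)\}\le\beta$ for every null process.

We use~\eqref{eq:null} only through three operations that produce null processes.
\begin{description}
\item[Skipping.] Let $R\ge0$ be $\F_{s+j}$-measurable with $\ex[R\mid\F_s]=1$. Under
the measure $R\cdot\pr$, the sequence with $O_{s+1},\dots,O_{s+j}$ removed is a null
process, and $S_0$ keeps its law. The filtration is $\F_n$ for $n<s$ and $\F_{n+j}$
for $n\ge s$.
\item[Restarting.] If $R$ is an $\F_s$-measurable probability density, then
$(O_{s+n})_{n\ge1}$ is a null process under $R\cdot\pr$.
\item[Pasting.] At a stopping time we may switch to the outcomes of an independent
null process, which may be chosen according to the value of the stopping time.
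\end{description}
In each case the conditional expectations in~\eqref{eq:null} are unchanged for the
outcomes that are kept.

We also need the chain rule for relative entropy. Let $B$ be an event of positive
probability, $\qr=\pr(\cdot\mid B)$ and $Z_i=\pr(B\mid\F_i)$. Then for $s\le t$ and
every $N$,
\begin{equation}\label{eq:chain}
 \ex_\qr\frac{Z_s}{Z_t}\le1,\qquad
 \ex_\qr\ln\frac{Z_t}{Z_s}\ge0,\qquad
 \sum_{i=1}^N\ex_\qr\ln\frac{Z_i}{Z_{i-1}}\le\ln\frac1{\pr(B)}.
\end{equation}
The first holds because $\qr$ has density $Z_t/\pr(B)$ on $\F_t$. The other two
follow by Jensen's inequality, using $Z_N\le1$ and $\ex_\qr[1/Z_0]\le1/\pr(B)$.

As in the maximal inequalities of L\'evy and Ottaviani, we want to continue a path
that has crossed at time $n$ so that it is still high at a later, fixed time. The
next lemma shows that this is always possible. It rests on the fact that
conditioning on a rare event barely changes a typical short block, an idea familiar
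from conditional limit theorems \citep{csiszar}. Write
$\kl(v,u)=v\ln\frac vu+(1-v)\ln\frac{1-v}{1-u}$. For fixed $\rho\in[0,1]$ the map
$u\mapsto\kl(\rho u,u)$ is non-decreasing, since its derivative is
$\rho\ln(\rho/w)+w-\rho\ge0$ with $w=\frac{1-\rho u}{1-u}$.

\begin{lemma}\label{lem:delete}
Let $n\ge1$, $k\ge0$, $b\in\mathbb R$ and $\alpha<\beta<1$. Suppose that
$\pr\{S_n>b\}\le\alpha$ for every null process, and let $c\in(0,1)$ satisfy
\begin{equation}\label{eq:c}
 \kl\Big(\frac\alpha\beta(1-c),\,1-c\Big)>\frac kn\ln\frac1\beta .
\end{equation}
Then for every $q<y_{n+k}(\beta)-b$ there is a null process with
$\pr\{X_1+\dots+X_k>q\}>c$.
\end{lemma}

\begin{proof}
If $k=0$, then $y_n(\beta)\le b$, so $q<0$ and the claim is trivial. Let $k\ge1$
and suppose that the claim fails for some $q$. As $b+q<y_{n+k}(\beta)$, there is a
null process for which $B=\{S_{n+k}>b+q\}$ has probability above $\beta$. Define
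$\qr$ and $Z_i$ as in~\eqref{eq:chain}. The first $n+k$ steps contain at least $n/k$
disjoint blocks of length $k$. So one of them, say $(s,s+k]$, has
\[
 \ex_\qr\ln\frac{Z_{s+k}}{Z_s}\le\frac kn\ln\frac1\beta .
\]
Let $D=\{S_{s+k}-S_s\le q\}$, $u=\pr(D\mid\F_s)$ and $v=\qr(D\mid\F_s)$. We have
$u\ge1-c$ almost surely. Otherwise, restarting at time $s$ conditionally on
$\{u<1-c\}$ would give the process that we assumed not to exist.

Now skip the block with $R=\one_D/u$. On $B\cap D$ the sum of the remaining terms
exceeds $b$, and it has $n$ scores. Hence
\[
 \alpha\ge\ex[R\one_B]=\pr(B)\,\ex_\qr[v/u]\ge\beta\,\ex_\qr[v/u].
\]
The function $\Psi(\rho)=\kl\big((\rho\wedge1)(1-c),1-c\big)$ is convex and
non-increasing, and $\Psi(v/u)\le\kl(v,u)$ because $u\ge1-c$. By Jensen's inequality
and then data processing given $\F_s$,
\[
 \Psi(\alpha/\beta)\le\ex_\qr\Psi(v/u)\le\ex_\qr\kl(v,u)
 \le\ex_\qr\ln\frac{Z_{s+k}}{Z_s}\le\frac kn\ln\frac1\beta .
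\]
This contradicts~\eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\alpha_1<1/8$. Let $U$ be uniform on $(0,1)$ and put
\[
 K=\kl\Big(\frac{1-U}2,\,1-U\Big)=\frac{1+U}2\ln\frac{1+U}{2U}-\frac{1-U}2\ln2 ,
\]
a non-increasing function of $U$. Direct integration gives $\ex K=1/4$. Convexity
of $\kl$ in its first argument gives $K\le\xi/2$, where $\xi=\ln(1/U)$ is standard
exponential. So $K^2\le K/2+\xi(\xi-1)^+/4$, and therefore
\begin{equation}\label{eq:K2}
 4\,\ex K^2\le\tfrac12+\tfrac3e<1+\ln2 .
\end{equation}

Let $\tau=\inf\{n\ge1:S_n>b_n\}$. Fix $i$ with $\alpha_i>0$, put
$\Lambda=\ln(1/(2\alpha_i))$, and fix $N\ge i$ and $\eps>0$. If $\tau=n\in[i,N]$,
paste on the process given by Lemma~\ref{lem:delete} with $\alpha=\alpha_i$,
$\beta=2\alpha_i$, $k=N-n$ and $q=y_N(\beta)-b_n-\eps$. Condition~\eqref{eq:c} holds
for every positive $c<\pr\{K>\Lambda(N-n)/n\}$. Given $\tau=n$ and $S_n>b_n+\eps$,
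the pasted sum exceeds $y_N(\beta)$ at time $N$ with probability at least $c$.
Letting $\eps\to0$ and taking the supremum over each $c$, we find
\[
 \sum_{n=i}^N\pr\{\tau=n\}\,\pr\big\{N<n(1+K/\Lambda)\big\}\le2\alpha_i .
\]
We now mix over the horizon: multiply by $\frac1{N(N+1)}$ and sum over $N\ge i$.
For fixed $n$, the weights of the integers $N\in[n,n(1+K/\Lambda))$ add up to at
least $\frac1n\frac K{\Lambda+K}$. By Cauchy--Schwarz and~\eqref{eq:K2},
\[
 \ex\frac K{\Lambda+K}\ge\frac{(\ex K)^2}{\Lambda\,\ex K+\ex K^2}
 =\frac1{4(\Lambda+4\,\ex K^2)}\ge\frac1{4L_i}.
\]
We conclude that
\[
 \sum_{n\ge i}\frac{\pr\{\tau=n\}}n\le\frac{8\alpha_iL_i}i .
\]
This also holds when $\alpha_i=0$, as both sides vanish. Summing over $i\ge1$ turns
the left side into $\pr\{\tau<\infty\}$.
\end{proof}

\subsection{Proof of the Sharp Bound (Theorem~\ref{thm:main}(b)) by Swapping Blocks}\label{sec:swap}

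For the constant $1$ we compare a crossing path with an independent copy of itself.
Cut a block out of each, in such a way that the two remainders have equal length.
The larger remainder, completed with the other path's block, crosses at the other
path's crossing time. We can arrange for that time to be known in advance, so that
\eqref{eq:fixed} applies. The resulting bound is a positive definite quadratic form
in the law of the crossing path.

Knowing the crossing time in advance has an entropy cost. To keep it small, we
first treat crossings on a coarse grid.

\begin{lemma}\label{lem:swap}
Let $L$ be larger than a suitable absolute constant, $\eta=L^{-1/5}$ and
$\beta\ge e^{-L}$. Let $h,N,T$ be positive integers with $L\le N\le2L^2$ and
$T\le\eta N+2$. Suppose that $\pr\{S_{hn}>a_n\}\le\beta$ for every null process and
all $N\le n<N+T$. Then every null process satisfies
\[
 \pr\{\exists n\in[N,N+T):S_{hn}>a_n\}\le(1+O(\eta))\,\eta\beta L .
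\]
\end{lemma}

\begin{proof}
We only cut and paste at multiples of $h$, so we count time in units of $h$ and
write $S_n,\F_n$ for $S_{hn},\F_{hn}$. Let $\tau$ be the first $n\in[N,N+T)$ with
$S_n>a_n$, and $\tau=\infty$ if there is none. Put $B=\{\tau<\infty\}$ and
$\pi=\pr(B)$. We may assume $\pi\ge\beta$, so that $\ln(1/\pi)\le L$. Let
\[
 \qr=\pr(\cdot\mid B),\qquad Z_i=\pr(B\mid\F_i),\qquad Z_i^m=\pr(\tau=m\mid\F_i),
\]
and set $k=\lceil\eta^2N\rceil$ and $\gamma=\eta^2L/N$. Fix $s\in\{0,\dots,N-k\}$.
For $0\le j\le k$ let $Y_j=S_{s+j}-S_s$ be the sum of a block. On $B$ define the
remainder and two log-likelihood ratios by
\[
 V_j=S_\tau-Y_j,\qquad
 \ell_j=\ln\frac{Z_{s+j}}{Z_s},\qquad
 \lambda_j=\ln\frac{Z^\tau_{s+j}}{Z^\tau_s}.
\]
A prime denotes the same quantity on a second copy of the probability space.

\medskip\noindent\emph{Step 1: the swap.}
Fix $j\le k$ and $m$ with $\pr\{\tau=m\}>0$. Let $\pr_1$ have density $Z_{s+j}/Z_s$
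with respect to $\pr$, taken to be $1$ where $Z_s=0$. Let $\pr_2$ have density
$Z^m_s/\pr\{\tau=m\}$. Under $\pr_1\otimes\pr_2$, follow the first copy with the
block $(s,s+j]$ skipped. When it reaches $\tau$, paste on the second copy restarted
at $s$. This is a null process. If $j'=m-\tau+j$ lies in $\{0,\dots,k\}$, then its
sum at time $m$ is $V_j+Y'_{j'}$. Hence
\[
 \beta\ge\sum_{j'=0}^k(\pr_1\otimes\pr_2)\big\{\tau-j=m-j',\ V_j+Y'_{j'}>a_m\big\}.
\]
On $B$ we have $d\pr_1=\pi e^{\ell_j}d\qr$. For $D\in\F_{s+j'}$ we have
\[
 \pr_2(D)\ge\frac{\ex\big[Z^m_s;\,D,\,Z^m_{s+j'}>0\big]}{\pr\{\tau=m\}}
 =\ex_\qr\big[\one_De^{-\lambda_{j'}}\mid\tau=m\big].
\]
If $\tau'=m$, then $V'_{j'}+Y'_{j'}>a_m$, so that $V_j\ge V'_{j'}$ implies
$V_j+Y'_{j'}>a_m$. Insert these three facts, and average over $m$ with weights
$\qr\{\tau=m\}$. Then sum over $j\le k$ with weights $w e^{-2\gamma j}$, where
$w=1-e^{-2\gamma}$. These add up to at most one, so
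\begin{equation}\label{eq:swap}
 \beta\ge\pi w\sum_{j,j'=0}^k\ex_{\qr\otimes\qr}
 \Big[e^{-2\gamma j+\ell_j-\lambda'_{j'}};\ \tau-j=\tau'-j',\ V_j\ge V'_{j'}\Big].
\end{equation}

\medskip\noindent\emph{Step 2: symmetrisation.}
Put $u_j=(\lambda_j+\ell_j)/2$, $d_j=(\lambda_j-\ell_j)/2$ and $v_j=u_j-\gamma j$.
The exponent in~\eqref{eq:swap} equals
\[
 -(\gamma j+d_j)-(\gamma j'+d'_{j'})+(v_j-v'_{j'}).
\]
Bound its last term below by $-|v_j-v'_{j'}|$, which makes it symmetric in the two
copies. At least one of $V_j\ge V'_{j'}$ and $V'_{j'}\ge V_j$ holds, so we may drop
this condition at the cost of a factor $\frac12$. We obtain
\[
 \beta\ge\pi w\sum_t\iint\tfrac12e^{-|v-v'|}\mu_t(dv)\mu_t(dv'),
\]
where $t$ ranges over the $T+k$ integers in $[N-k,N+T)$ and
\[
 \mu_t(dv)=\sum_{j=0}^k\ex_\qr\big[e^{-\gamma j-d_j};\ \tau-j=t,\ v_j\in dv\big].
\]
The function $\frac12e^{-|v-v'|}$ is the reproducing kernel for the norm
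$\|\phi\|^2=\int(\phi^2+\phi'^2)$ on the real line. So each double integral is at
least $(\int\phi\,d\mu_t)^2/\|\phi\|^2$. We take $\phi(v)=\exp(-\eta^2v^+-\eta v^-)$.
Cauchy--Schwarz over $t$ then gives
\begin{equation}\label{eq:energy}
 \beta\ge\frac{\pi wJ_s^2}{(T+k)\|\phi\|^2},
 \qquad\text{where}\quad
 J_s=\sum_{j=0}^k\ex_\qr\big[e^{-\gamma j-d_j}\phi(v_j)\big].
\end{equation}

\medskip\noindent\emph{Step 3: choosing the block.}
Let a bar denote the average over $s\in\{0,\dots,N-k\}$. Each time step lies in
$(s,s+j]$ for at most $j$ values of $s$, so~\eqref{eq:chain} gives
$\overline{\ex_\qr\ell_j}\le jL/(N-k)$. Next, $Z^m_i/Z_i=\qr(\tau=m\mid\F_i)$. Apply
\eqref{eq:chain} under $\qr$ to the events $\{\tau=m\}$ and average over $m$. As the
entropy of $\tau$ under $\qr$ is at most $\ln T$, this gives
$0\le2\,\overline{\ex_\qr d_j}\le j\ln T/(N-k)$.

Also by~\eqref{eq:chain}, both $e^{-\ell_j}$ and $e^{-\lambda_j}$ have $\qr$-mean at
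most one. Hence $\ex_\qr u_j^-\le\ex_\qr e^{-u_j}\le1$. Since
\[
 -\ln\phi(v_j)\le\eta^2u_j^++\eta u_j^-+\eta\gamma j
 \le\eta^2(\ell_j+d_j)+2\eta u_j^-+\eta\gamma j,
\]
Jensen's inequality yields
\[
 \overline{J_s}\ge e^{-2\eta}\sum_{j=0}^ke^{-\rho j}
 \ge e^{-2\eta}\,\frac{1-e^{-\rho k}}\rho,
 \qquad \rho=(1+\eta)\gamma+\frac{\eta^2L+\ln T}{N-k}.
\]
Here $\ln T=O(\ln L)$, $\eta^2L=L^{3/5}$ and $k/N=O(\eta^2)$, so
$\rho=2\gamma(1+O(\eta))$. Moreover $\rho k\ge\gamma k\ge1/\eta$. Thus some $s$ has
$J_s\ge(1-O(\eta))/(2\gamma)$. The other factors in~\eqref{eq:energy} satisfy
\[
 w=2\gamma(1-O(\eta)),\qquad T+k\le\eta N(1+O(\eta)),\qquad
 \|\phi\|^2=\frac{1+O(\eta)}{2\eta^2},
\]
where the first uses $\gamma\le\eta^2$. Therefore
$\beta\ge(1-O(\eta))\,\pi\eta/(\gamma N)=(1-O(\eta))\,\pi/(\eta L)$.
\end{proof}

Lemma~\ref{lem:delete} moves any crossing onto such a grid at a negligible cost.

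\begin{lemma}\label{lem:window}
Let $\alpha\in(0,1]$, $L=\ln(e/\alpha)$, $\eta=L^{-1/5}$ and $N\ge1$. Suppose that
$\pr\{S_n>b_n\}\le\alpha$ for every null process and all $n\in[N,(1+\eta)N]$. Then
every null process satisfies
\[
 \pr\{\exists n\in[N,(1+\eta)N]:S_n>b_n\}\le(1+C\eta)\,\eta\alpha L .
\]
\end{lemma}

\begin{proof}
Call the left side $\pi$. We may assume that $L$ is large, since otherwise the
right side exceeds one for a suitable $C$. If $N\le L$, the union bound gives
$\pi\le\alpha(\eta L+1)$, which suffices.

Let $N>L$ and $h=\lceil N/L^2\rceil$. Rounding a time $n$ in the window up to a
multiple of $h$ adds $k<N/L^2$ steps. Take $\beta=\alpha/(1-\eta)$ and $c=1-\eta$.
Using $\kl(v,u)\ge(u-v)^2/(2u)$ for $v\le u$, we check~\eqref{eq:c}:
\[
 \kl\big((1-\eta)\eta,\eta\big)\ge\frac{\eta^3}2>\eta^5=\frac1L\ge\frac kn\ln\frac1\beta .
\]
At the first crossing time $n$ in the window, paste on the process from
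Lemma~\ref{lem:delete} with $q=y_{n+k}(\beta)-b_n-\eps$. The pasted sum then exceeds
$y_{hi}(\beta)$ at some grid time $hi$, with
$\lceil N/h\rceil\le i\le\lceil(1+\eta)N/h\rceil$, with probability at least
$(1-\eta)\pi-o(1)$ as $\eps\to0$. We have $L\le\lceil N/h\rceil\le2L^2$, and there are
at most $\eta\lceil N/h\rceil+2$ such grid times. So Lemma~\ref{lem:swap} gives
$(1-\eta)\pi\le(1+O(\eta))\eta\beta L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Set $N_0=m$, $\eta_i=L_{N_i}^{-1/5}$ and $N_{i+1}=\lfloor(1+\eta_i)N_i\rfloor+1$.
Stop if $\alpha_{N_i}=0$, because later crossings then have probability zero. By
Lemma~\ref{lem:window}, a crossing in $[N_i,N_{i+1})$ has probability at most
$(1+C\eta_i)\eta_i\alpha_{N_i}L_{N_i}$. For $i=0$ this is $O(\alpha_mL_m^{4/5})$.

For $i\ge1$ we charge the window to the previous one. As $\eta_i\le\eta_{i-1}$,
\[
 \sum_{N_{i-1}\le n<N_i}\frac1n\ge\ln(1+\eta_i)\ge\frac{\eta_i}{1+\eta_i}.
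\]
The $i$-th probability is thus at most this sum times
$\alpha_{N_i}\big(L_{N_i}+(2C+1)L_{N_i}^{4/5}\big)$. The latter is an increasing
function of the level, so we may replace $N_i$ by $n$ in it. Now sum over $i$.
\end{proof}

\section{A Logarithmic Floor and a Counterexample}

The martingale~\eqref{eq:improper} says more than its crossing bound does. Because
its floor is logarithmic, an analyst pays only for the time actually used, and not
for a horizon fixed in advance. The next result shows that every i.i.d.\ sequence
has a martingale with this property. We use the natural filtration and set $S_0=0$
and $b_0=\infty$. The proof is in Appendix~\ref{sec:floor}.

\begin{theorem}\label{thm:floor}
Let the scores be i.i.d., let $\alpha\in(0,1]$ and $\eps\in(0,1/2]$, and suppose
that $\pr\{S_n>b_n\}\le\alpha$ for all $n$. With $L=\ln(e/\alpha)$, put
\[
 F=\alpha\big(L+CL^{4/5}\big),\qquad f(n)=(1+\eps)\ln(1+n)+C\ln(1/\eps).
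\]
\begin{enumerate}[(a)]
\item Every finite stopping time $\sigma$ satisfies
$\pr\{S_\sigma>b_\sigma\}\le F\,\ex f(\sigma)$.
\item There is a martingale with $M_0=0$ and $M_n\ge-f(n)$, such that
$M_n+f(n)\ge1/F$ whenever $S_n>b_n$.
\end{enumerate}
\end{theorem}

Both the floor and the height match those of~\eqref{eq:improper} to first order.
For a general null, Theorem~\ref{thm:main} gives something weaker. Splitting on
$\{\sigma>e^t\}$, applying Markov's inequality and optimising over $t$, we get for
$\sigma\ge1$
\begin{equation}\label{eq:sqrt}
 \pr\{S_\sigma>b_\sigma\}\le\inf_{t>0}\Big(8\alpha L(1+t)+\frac{\ex\ln\sigma}t\Big)
 =8\alpha L+\sqrt{32\,\alpha L\,\ex\ln\sigma}.
\end{equation}
The square root of $\alpha$ cannot be avoided.

\begin{example}[Counterexample]\label{ex:gamble}
For each $\alpha\in(0,1/2]$ we construct a null, thresholds of level $\alpha$, a null
process and a bounded stopping time with
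\[
 \ex\ln(1+\sigma)\le7\qquad\text{and}\qquad\pr\{S_\sigma>b_\sigma\}\ge\sqrt{\alpha/12}.
\]
Put $p=\sqrt{\alpha/3}$, $z=\bar\Phi^{-1}(p)>0$, $r=\lceil3/p\rceil$ and $N=4^r+1$.
Let $(W_n)$ be a standard Gaussian walk, and choose $J>0$ with
$\pr\{\max_{n\le N}W_n>J\}\le p^2$. A \emph{gamble} wins $J$ with probability $p$
and otherwise loses $NJ$. The null says that each conditional law is a mixture of
the standard Gaussian and the gamble; that is, $\mathcal E$ contains all $\psi$ with
mean at most one under both. A null process can be realised by drawing, in an
adaptive order, from the increments of $W$ and from an independent sequence of gambles.

Let $b_n=J+z\sqrt{n-1}$ for $2\le n\le N$, and $b_n=\infty$ otherwise. Suppose that
$W$ stays at or below $J$ up to time $N$ and that $S_n>b_n$. Then at least one gamble
was taken and none was lost. So either the first two gambles win, or the first one
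wins and $W_{n-1}>z\sqrt{n-1}$. Hence $\pr\{S_n>b_n\}\le3p^2=\alpha$.

Now gamble once and stop on a loss. On a win, follow $W$ until a crossing or time
$N$. Then $\ex\ln(1+\sigma)\le\ln2+p(r+1)\ln4\le7$. Let $H$ count the
$i\in\{1,\dots,r\}$ with $W_{4^i}>2^iz$, so that $\ex H=rp\ge3$. Functions of two
jointly Gaussian variables are no more correlated than the variables themselves
\citep{gebelein}, and $W_{4^i},W_{4^j}$ have correlation $2^{-|i-j|}$. So
$\operatorname{Var}H\le3rp$, and $\pr\{H>0\}\ge(\ex H)^2/\ex H^2\ge1/2$. This gives
$\pr\{S_\sigma>b_\sigma\}\ge p/2$.
\end{example}

\section{Finite-time Law of the Iterated Logarithm (LIL)}

Fix any null. Let $G_n:\mathbb R\to[0,1]$ be non-increasing and left-continuous,
with $\pr\{S_n\ge y\}\le G_n(y)$ for every null process and every $y$. Then
$p_n=G_n(S_n)$ is a fixed-sample p-value. The functions $G_n$ for different $n$ need
not be related in any way.

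\begin{corollary}\label{cor:lil}
For every null process and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \forall n\ge1:\quad 6\,(2+\ln n)^2\,p_n\ln(e/p_n)~\ge~\delta .
\]
Moreover, for every $\eps>0$, almost surely for all large $n$,
\[
 \ln(1/p_n)\le\ln\ln n+(2+\eps)\ln\ln\ln n .
\]
The second statement fails for $\eps=0$ in the Gaussian case.
\end{corollary}

\begin{proof}
For $\alpha_n\in(0,1)$ let $b_n=\inf\{y:G_n(y)<\alpha_n\}$. By left-continuity,
$\{p_n<\alpha_n\}=\{S_n>b_n\}$, and~\eqref{eq:fixed} holds. For the first claim,
define $\alpha_n$ by $\alpha_nL_n=\delta/(6(2+\ln n)^2)$ and apply
Theorem~\ref{thm:main}(a), using $\sum_n1/(n(2+\ln n)^2)\le\frac14+\frac12$. For the
second, take $1/\alpha_n=\ln n\,(\ln\ln n)^{2+\eps}$ for large $n$, and let
$m\to\infty$ in part~(b). For $\eps=0$ the series diverges, and the test quoted in
Section~\ref{sec:tight} applies.
\end{proof}

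In other words, $6(2+\ln n)^2p_n\ln(e/p_n)$ is an anytime-valid p-value. Applying
this to one null per parameter value turns any one-sided confidence interval
obtained by inverting such tests into a confidence sequence.

\section{Discussion}

We bounded the cost of monitoring a sum in terms of its fixed-sample levels alone.
We close with the scope of the result and what it leaves open.

\paragraph{Does this replace mixtures?}
No. Theorem~\ref{thm:main} is sharp when its input is sharp, but it cannot recover
slack in its input. A Chernoff bound for a Gaussian tail is loose by a factor of
order $\sqrt{\ln(1/\alpha)}$, and the mixture~\eqref{eq:improper} wins that factor
back. Our result is of most use for exact, nearly exact or numerical bounds, where no
supermartingale is in sight. It allows work on a new null to concentrate on one
sample size at a time.

\paragraph{Which assumptions matter?}
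The null must be the same at every step. For independent Gaussian scores with very
rapidly growing variances, the sums $S_n$ are nearly independent, and the union bound
is essentially exact at small levels. Our proofs also use~\eqref{eq:fixed} for the
whole null, since skipping and pasting lead away from the observed process. A
composite i.i.d.\ null needs no such enlargement, as it can be treated one law at a
time. Finally, the swap uses that two remainders can always be compared, so it is
specific to scalar sums.

\paragraph{Can the constants be improved?}
We did not optimise the exponent $4/5$ or compute $C$. For practical levels, part~(a)
is the statement to use. We do not know whether it holds with $1$ in place of $8$.

\paragraph{Betting with Subsidies}
\citet{kpl} read a receding floor as a subsidy paid to a bettor. In these terms,
Theorem~\ref{thm:main} bounds the total amount needed to reach wealth one at a
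crossing, and Theorem~\ref{thm:floor} says that for i.i.d.\ data this amount can be
paid in instalments. Example~\ref{ex:gamble} shows that against an adaptive null,
instalments can be worth far less than the same sum paid in advance. Unlike
\eqref{eq:improper}, the martingale of Theorem~\ref{thm:floor} depends on the level.
Averaging over levels removes this dependence at the cost of further factors of
$\ln(1/\alpha)$. We leave open the largest height that one martingale can guarantee
at all levels together.

\begin{thebibliography}{99}\small
\bibitem[Balsubramani(2014)]{bal14} A. Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.
\bibitem[Balsubramani(2026)]{bal26} A. Balsubramani. The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324, 2026.
\bibitem[Csisz\'ar(1984)]{csiszar} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12:768--793, 1984.
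\bibitem[Darling and Robbins(1967)]{darling} D. A. Darling and H. Robbins. Iterated logarithm inequalities. \emph{Proc. Natl. Acad. Sci. USA}, 57:1188--1192, 1967.
\bibitem[Duchi and Haque(2024)]{duchi} J. C. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.
\bibitem[Feller(1946)]{feller} W. Feller. The law of the iterated logarithm for identically distributed random variables. \emph{Ann. of Math.}, 47:631--638, 1946.
\bibitem[Garivier(2013)]{garivier} A. Garivier. Informational confidence bounds for self-normalized averages and applications. In \emph{IEEE Information Theory Workshop}, 2013.
\bibitem[Gebelein(1941)]{gebelein} H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21:364--379, 1941.
\bibitem[Howard et~al.(2020)]{howard20} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.}, 17:257--317, 2020.
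\bibitem[Howard et~al.(2021)]{howard21} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021.
\bibitem[Kaufmann and Koolen(2021)]{kaufmann} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{J. Mach. Learn. Res.}, 22(246):1--44, 2021.
\bibitem[Khas'minskii(1959)]{khasminskii} R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.}, 4:309--318, 1959.
\bibitem[Koning and van Meer(2025)]{koning} N. W. Koning and S. van Meer. Sequentializing a test: anytime validity is free. arXiv preprint, 2025.
\bibitem[Koolen et~al.(2025)]{kpl} W. M. Koolen, M. F. P\'erez-Ortiz, and T. Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv preprint, February 2025.
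\bibitem[Kuchibhotla and Zheng(2021)]{kuchibhotla} A. K. Kuchibhotla and Q. Zheng. Near-optimal confidence sequences for bounded random variables. In \emph{International Conference on Machine Learning}, 2021.
\bibitem[Manole and Ramdas(2023)]{manole} T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inform. Theory}, 69:4641--4658, 2023.
\bibitem[Pickands(1969)]{pickands} J. Pickands. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145:51--73, 1969.
\bibitem[Ramdas(2026)]{ramdas} A. Ramdas. Universality of e-detectors for ARL control. arXiv:2608.12660, 2026.
\bibitem[Robbins(1970)]{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41:1397--1409, 1970.
\bibitem[Spitzer(1956)]{spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.
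\bibitem[Ville(1939)]{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:floor}}\label{sec:floor}

We first show that an i.i.d.\ sequence has nothing like the gamble of
Example~\ref{ex:gamble}: a rule that usually stops early must miss most crossings.
The proof combines cyclic shifts, as used in fluctuation theory \citep{spitzer}, with
the argument behind the lemma of \citet{khasminskii}.

\begin{lemma}\label{lem:futility}
In the setting of Theorem~\ref{thm:floor}, let $\sigma\ge1$ be a stopping time and
$1\le k\le n$. Then
\[
 \pr\{S_n>b_n,\ \sigma>k\}
 \le(1+\eps)\,\alpha\Big(\pr\{\sigma>k\}+\frac L{\eps n}\,\ex[\sigma\wedge k]\Big).
\]
\end{lemma}

\begin{proof}
View $\sigma$ as a rule that can be run on any sequence of outcomes. For
$1\le r\le n$, let $\zeta_r=1$ if the rule, run on $O_{n-r+1},\dots,O_n$, does not
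stop within its first $k\wedge r$ steps, and let $\zeta_r=0$ otherwise. (Here we take
the outcomes to be the scores.) Put $H=\sum_r\zeta_r$. The number of cyclic shifts of
$(O_1,\dots,O_n)$ on which the rule survives $k$ steps is at most $H$. Cyclic shifts
preserve both the law of the sample and the event $B=\{S_n>b_n\}$. So for every
integer $i\ge0$,
\begin{equation}\label{eq:cyclic}
 n\,\pr\{B,\ \sigma>k\}\le\ex[H;B]\le\alpha i+\ex(H-i)^+ .
\end{equation}

The sequence $(\zeta_r)$ is adapted to the filtration $\mathcal G_r$ generated by
$O_{n-r+1},\dots,O_n$. For $\zeta_{r+t}$ to equal one, the rule must survive
$k\wedge t$ steps on outcomes that are independent of $\mathcal G_r$. Put
$\theta=L/\eps$ and $A=\ex[\sigma\wedge k]+n\,\pr\{\sigma>k\}/\theta$. Since
$\pr\{\sigma>0\}=1$, we have for $0\le r\le n$
\[
 \sum_{t=1}^{n-r}e^{-\theta t/n}\,\ex[\zeta_{r+t}\mid\mathcal G_r]
 \le\sum_{t\ge1}e^{-\theta t/n}\,\pr\{\sigma>k\wedge t\}\le A-1 .
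\]
Let $r_0=0$, and let $r_i$ be the $i$-th index with $\zeta_r=1$, or $\infty$ if there
is none. Put $c_i=\ex e^{-\theta r_i/n}$ and $R_i=\sum_{l>i}c_l$. The last display,
applied at the stopping time $r_i$, gives $R_i\le(A-1)c_i$. As $c_0=1$ and
$c_i=R_{i-1}-R_i$ for $i\ge1$, induction gives $R_i\le A(1-1/A)^{i+1}$. Hence
\[
 \ex(H-i)^+=\sum_{l>i}\pr\{r_l\le n\}\le e^\theta R_i\le Ae^{\theta-(i+1)/A}.
\]
With $i=\lfloor A(\theta+\ln(1/\alpha))\rfloor$, the right side of~\eqref{eq:cyclic}
is at most $\alpha A(\theta+L)$. Dividing by $n$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(a) We may assume $\sigma\ge1$. We take the constant in $F$ to be at least three
times the one in Theorem~\ref{thm:main}(b). We apply that theorem to the null
consisting of all $\psi$ with $\ex\psi(X_1)\le1$. Under this null the scores are
i.i.d.\ with the given law, and independent of $S_0$.

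Let $N_i=2^i\lceil L/\eps^2\rceil$ for $i\ge0$. Use the union bound for $n\le L$, and
Theorem~\ref{thm:main}(b) for $L<n<N_0$. This shows that a crossing before time $N_0$
has probability at most $F\,(3+2\ln(1/\eps))$.

Now fix $i\ge0$, and put $s_i=\pr\{\sigma>2^i\}$ and
$w_i=s_i+\eps2^{-i}\ex[\sigma\wedge2^i]$. Suppose $s_i>0$. By
Lemma~\ref{lem:futility}, for $N_i\le n<N_{i+1}$,
\[
 \pr\{S_n>b_n\mid\sigma>2^i\}\le\alpha':=\min\{1,(1+\eps)\alpha w_i/s_i\},
\]
and $\ln(e/\alpha')\le L$ because $\alpha'\ge\alpha$. Given $\sigma>2^i$, the process
$(S_{2^i+n})_{n\ge0}$ is a walk with the same step law and an independent random
start. On its clock the window is $[N_i-2^i,2N_i-2^i)$, over which $1/n$ sums to at
most $\ln2+O(\eps)$. Apply Theorem~\ref{thm:main}(b) to this walk and multiply by
$s_i$. Since $N_i>2^i$, we get
\[
 \pr\{N_i\le\sigma<N_{i+1},\ S_\sigma>b_\sigma\}\le(1+O(\eps))\,F\,w_i\ln2 .
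\]
This is trivially true if $s_i=0$. Finally,
\[
 \sum_{i\ge0}\one\{\sigma>2^i\}\le1+\log_2\sigma
 \qquad\text{and}\qquad
 \sum_{i\ge0}2^{-i}(\sigma\wedge2^i)\le3+\log_2\sigma .
\]
Summing over $i$ and adding the initial segment, we obtain
\[
 \pr\{S_\sigma>b_\sigma\}\le F\,\big((1+O(\eps))\,\ex\ln\sigma+O(\ln(1/\eps))\big).
\]
Replacing $\eps$ by a small constant multiple of itself proves (a).

(b) This is the Snell envelope argument, used in the same way for e-detectors by
\citet{ramdas}. Let $\Gamma_n=\one\{S_n>b_n\}/F-f(n)$. The finite-horizon Snell
envelopes of $\Gamma$ are at most $1/F$, and they increase with the horizon to a
supermartingale $\Sigma\ge\Gamma$. By (a), $\Sigma_0\le0$. Let $M$ be the martingale
part of the Doob decomposition of $\Sigma$, with $M_0=0$. Then
$M_n\ge\Sigma_n-\Sigma_0\ge\Gamma_n$, which is the claim.
\end{proof}

\end{document}
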